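# Worst-case error exponents of logistic regression with iterated Markov sampling

Claude

*Autonomous unpublished manuscript*

**Abstract:** Markov sampling refits logistic regression $k$ times, each time on a chain that prefers examples to which the previous fit gives high likelihood. We determine what each round gains. The classifiers are homogeneous halfspaces in $\mathbb R^d$, one of which has error at most $\eta$. The projections of the features to dimension at most three have densities that are bounded below near the origin and decay exponentially. The chain uses fresh candidates, with no class quotas or forced acceptances. For bounded features and fixed $k$, the error after $k$ rounds is $O(\eta^{1-2^{-k-1}})$ once each round uses $\tilde O(d/\eta)$ samples. Unbounded features cost a logarithmic factor. A planar example attains this order with unlimited samples. About $\log_2\ln(1/\eta)$ rounds give error $\eta\,\mathrm{polylog}(1/\eta)$. For the unregularized Metropolis version with unlimited samples, there are distributions on which no number of rounds removes the polylogarithmic factor. If $\eta$ is known, rescaling each fit before it is reused does remove it.

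**Keywords:** logistic regression; Markov sampling; uniformly ergodic Markov chain; label noise; generalization ability

## 1. Introduction

Markov sampling selects training examples by an accept–reject chain that is guided by a preliminary classifier, which we call the pilot. Xu et al. [1] studied it for support vector machines. Qian, Xiao and Hu [2] adapted it to logistic regression: their ueMC algorithm samples and refits $k$ times, and with $k=2$ it outperformed independent sampling in their experiments. Their learning rates do not explain this gain, because they identify the stationary law of the chain with the data distribution and do not involve $k$. The acceptance rule in fact changes the stationary law. It is therefore natural to ask what this change achieves in one round, and what it achieves in many.

Related reweightings have appeared before. Le Roux [3] repeatedly weighted the logistic loss by the likelihood of the previous fit, in the spirit of Dayan and Hinton [4]. He showed that each step minimizes an upper bound on the error of the randomized classifier and reported experimental gains, but gave no error rate. Fithian and Hastie [5] sampled with the opposite preference in order to save computation.

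A single fit is well understood when the best halfspace has error $\eta$ and the features are well behaved. Frei, Cao and Gu [6] proved that logistic regression has error $\tilde O(\sqrt\eta)$, and Ji et al. [7] proved that the square root is tight. Specially designed methods do better. Awasthi, Balcan and Long [8] reached $O(\eta)$ with $O(\ln(1/\eta))$ localized convex programs, and Diakonikolas et al. [9] reached it by non-convex optimization. Ji et al. [7] added one hinge-loss phase and obtained $O(\eta\ln(1/\eta))$ under exponential tails. To our knowledge, no bound of this kind was known for Markov sampling or for the iteration of [3].

In this paper we work with homogeneous halfspaces, the regular distributions of Definition 1, and the idealized sampler of Section 2.2. For bounded features, the worst-case error after $0,1,2,\dots$ rounds has order
$$\eta^{1/2},\quad \eta^{3/4},\quad \eta^{7/8},\quad\dots,\quad \eta^{1-2^{-k-1}},\quad\dots$$
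The upper bound (Theorem 1) holds with $\tilde O(d/\eta)$ samples per round and needs no knowledge of $\eta$. The matching lower bound (Theorem 2) holds in the plane with unlimited samples, for a large enough regularity constant. Thus one round already passes the barrier of [7]. After $O(\ln\ln(1/\eta))$ rounds the error is $\eta\,\mathrm{polylog}(1/\eta)$. For the unregularized Metropolis rule with unlimited samples, which is exactly the iteration of [3], such a factor can persist forever (Theorem 3). When $\eta$ is known, rescaling the pilot gives $O(\eta)$ after $O(\ln\ln(1/\eta))$ rounds, even for unbounded features (Theorem 4).

Section 2 fixes the model and describes the chains. Section 3 proves the upper bounds. Section 4 contains the lower bounds and the rescaled algorithm, and Section 5 concludes.

## 2. Preliminaries

### 2.1. Logistic regression model

Let $(X,Y)$ have law $\varphi$ on $\mathbb R^d\times\{-1,1\}$, where $d\ge2$, and let $P$ be the law of $Z=YX$. Put $\sigma(r)=1/(1+e^{-r})$ and $\ell(r)=-\ln\sigma(r)$. The misclassification error and its smoothed version are
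$$\mathcal R(w)=P(w\cdot z\le0),\qquad \mathcal S(w)=\int\sigma(-w\cdot z)\,dP .$$
The *fit* to a probability measure $Q$ is a minimizer of
$$F_Q(w)=\int\ell(w\cdot z)\,dQ+\lambda|w|^2,\qquad\lambda\ge0. \tag{2.1}$$
When $\lambda=0$, our upper bounds apply whenever the minimizers exist.

**Definition 1.** *Let $U\ge2$ and $\eta>0$. The law $\varphi$ is $(U,\eta)$-regular if some unit vector $u$ has $\mathcal R(u)\le\eta$, and the projection of $X$ to every subspace $V$ with $1\le\dim V\le3$ has a density $p_V$ with*
$$U^{-1}\mathbf 1\{|x|\le 1/U\}\le p_V(x)\le Ue^{-|x|/U}.$$
*It is called bounded if also $|X|\le U$.*

This is a variant of the well-behaved classes of [9, 10]. Isotropic log-concave features satisfy the density condition with an absolute $U$ [11, 12]. Below, $\varphi$ is $(U,\eta)$-regular, and $c,C$ are positive constants that depend only on $U$.

Write $t=u\cdot z$. We call $z$ *clean* if $t>0$ and *noisy* otherwise. The projections of $P$ to the above subspaces have densities at most $2Ue^{-|z|/U}$. Moreover,
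$$P(E)\ge\Pr(X\in E)-\eta\qquad\text{for }E\subset\{t>0\}. \tag{2.2}$$

### 2.2. Markov sampling and its stationary law

Fix a pilot $v\in\mathbb R^d$. From the state $(x,y)$, draw a candidate $(x',y')$ from $\varphi$. Put $z=yx$, $z'=y'x'$, $p=\sigma(v\cdot z)$ and $p'=\sigma(v\cdot z')$. Move to the candidate with probability $\alpha$, and otherwise stay. We consider two rules.

- **Metropolis rule:** $\alpha=\min\{1,p'/p\}$.
- **ueMC rule:** $\alpha=e^{v\cdot z-v\cdot z'}$ if $p'\ge p$ and $y'=y$, and $\alpha=\min\{1,p'/p\}$ otherwise.

The second rule is Step 6 of the algorithm in [2], read with labels $\pm1$. We do not model the intercept, the finite pool of candidates, the class quotas or the forced acceptances of that algorithm.

Let $\mathsf M$ be the transition kernel, and let $\rho=\min_y\Pr(Y=y)$.

**Proposition 1.** *Suppose $\rho>0$, and either $v=0$ or $\mathcal R(v)\le\rho/8$. Under either rule the chain has a unique stationary law $\pi=\omega\varphi$, and*
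$$\frac\rho4\,p\le\omega\le\frac{16}\rho\,p,\qquad \mathsf M^2((x,y),\cdot)\ge\frac{\rho^2}{64}\,\pi\quad\text{for all }(x,y). \tag{2.3}$$
*Under the Metropolis rule, $\omega$ is proportional to $p$ for every $v$.*

*Proof.* The last claim is detailed balance. If $v=0$, every candidate is accepted, so assume $\mathcal R(v)\le\rho/8$.

Both rules satisfy $\alpha\le\min\{1,p'/p\}$, and $\alpha\ge p'$ when $y'\ne y$. The measure $\nu=p\varphi$ gives each class mass at least $\frac12(\rho-\rho/8)\ge\rho/4$. In two steps the chain can switch class twice. It can also draw a candidate from its own class, which keeps it in that class, and then switch. Hence $\mathsf M^2\ge(\rho/4)\nu$. By Doeblin's theorem [13] there is a unique stationary law, and $\pi\ge(\rho/4)\nu$.

The total acceptance probability from any state is at least $\rho/4$. Stationarity therefore shows that $\pi$ has a density, with
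$$\omega(x',y')\le\frac4\rho\int\min\{1,p'/p\}\,d\pi\le\frac4\rho\max\{p',r\}\,I_r,\qquad I_r=\int\frac{d\pi}{\max\{p,r\}}<\infty,$$
for every $r>0$. Splitting $I_r$ at $p=1/2$ gives $I_r\le2+(4/\rho)I_r\mathcal R(v)\le2+I_r/2$, so $I_r\le4$. Letting $r\to0$ gives the upper bound on $\omega$, and with it the bound on $\mathsf M^2$. □

We also write $\pi=\pi_v=\omega P$ for the stationary law of the signed example $z$. Its density obeys the same bounds.

The algorithm starts from $w_{-1}=0$. In round $j=0,1,\dots,k$, it generates $N$ states of the stationary chain with pilot $w_{j-1}$, using fresh candidates. Then $w_j$ is the fit to the empirical law of these states. So $w_0$ is ordinary logistic regression, and $w_k$ is the result of $k$ rounds of Markov sampling. The case $N=\infty$ means that $w_j$ is the fit to $\pi_{w_{j-1}}$. By (2.3), a burn-in of $O(\rho^{-2}\ln(1/\delta))$ steps can replace the stationary start, at a cost of $\delta$ in probability.

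For $0<\delta<1/e$, define
$$\epsilon_N=\frac{(d+\ln(N/\delta))\ln^2(N/\delta)}{N},\qquad\epsilon_\infty=0,\qquad\vartheta_k=1-2^{-k-1}.$$

## 3. Bounds of generalization ability

In this section we follow two quantities through the rounds: the error scale of the fit, and the size of its component orthogonal to $u$.

### 3.1. Error scale and faithful samples

For $w=bu+w^\perp$ with $w^\perp\perp u$, put
$$K(w)=\max\{1,|w^\perp|\},\qquad \Delta(w)=\min\{1,K(w)/b\},$$
with $\Delta(w)=1$ if $b\le0$.

**Proposition 2.** *For every $w$,*
$$\mathcal R(w)\le2\mathcal S(w)\le2\eta+C\Delta(w),\qquad P(w\cdot z\le1)\ge c\Delta(w)-\eta. \tag{3.1}$$

*Proof.* For $b>0$ we have $\int_0^\infty\sigma(-bt-s)\,dt=\ell(s)/b\le(1+|s|)/b$. Take $s=w^\perp\cdot z$ and integrate against the density bound. This shows that clean points contribute at most $CK(w)/b$ to $\mathcal S(w)$, which proves the first claim.

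For the second, put $r=1/(2U)$ and write $w^\perp=-|w^\perp|\mathbf e$ with a unit vector $\mathbf e\perp u$. On the box $0<t\le r\Delta(w)/2$, $r/2\le\mathbf e\cdot z\le r$, we have $w\cdot z\le r(K(w)-|w^\perp|)/2\le1$. Now apply (2.2). □

Since $\rho\ge c-\eta$, there is $c_0=c_0(U)\in(0,1/2)$ such that $\eta\le c_0$ and $\Delta(v)\le c_0$ imply $\rho\ge c$ and $\mathcal R(v)\le\rho/8$. We call a pilot *accurate* if $v=0$ or $\Delta(v)\le c_0$. For an accurate pilot we write
$$v=au+v^\perp,\qquad K=K(v),\qquad\Delta=\Delta(v).$$
Then $a\ge0$, and $a\Delta=K$ unless $v=0$.

**Definition 2.** *A probability measure $Q$ is $\xi$-faithful to $v$ if the following conditions hold, with a constant $B=B(U)$ fixed by Lemma 1.*

*(F1) For every intersection $E$ of at most six affine halfspaces,*
$$Q(E)\ge B^{-1}P(E\cap\{v\cdot z\ge-1\})-B\xi .$$

*(F2) For every unit vector $\mathbf e$,*
$$\int_{t\le0}(1+|\mathbf e\cdot z|)\,dQ\le B\xi,\qquad\int_{t\le0}|t|\,dQ\le B\xi\Delta .$$

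*(F3) For $b>0$ and for $b\ge\max\{1,2a\}$, respectively,*
$$\int_{t>0}\ell(bt)\,dQ\le B\Big(\frac1b+\xi\Big),\qquad\int_{t>0}\ell(bt+v^\perp\cdot z)\,dQ\le B\Big(\frac1{bK}+K\xi\Big).$$

### 3.2. Main tools

We need three lemmas. Recall that $\sigma(r)\le e^{\theta r}$ for $0\le\theta\le1$, and that $\ell(r)\le\frac43e^{-3r/4}$. Treating the two signs of $s$ separately, we obtain
$$\sigma(at+s)\,\ell(bt+s)\le2e^{-(bt+|s|)/4}\qquad(t\ge0,\ 0\le2a\le b). \tag{3.2}$$

**Lemma 1.** *Let $v$ be accurate and $\eta+\epsilon_N\le\bar\eta\le c_0$. Let $\xi\ge\bar\eta\ln(e+\Delta/\bar\eta)$, or only $\xi\ge\bar\eta$ if $\varphi$ is bounded. Then $\pi_v$ is $\xi$-faithful to $v$. For finite $N$, so is the empirical law of $N$ states of the stationary chain, with probability at least $1-\delta$.*

*Proof.* *The stationary law.* Condition (F1) follows from (2.3). The first bound of (F3) holds because $t$ has a bounded density. For the second, integrate (3.2) against the bounded density of $(t,v^\perp\cdot z/|v^\perp|)$ if $|v^\perp|\ge1$, and against that of $t$ otherwise. This gives $C/(bK)$.

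For (F2), let $z_V$ be the projection of $z$ to $\mathrm{span}(u,v,\mathbf e)$, and put $\tau=2U\ln(e+\Delta/\bar\eta)$. In the bounded case put $\tau=U$, so that the region $|z_V|>\tau$ is null. Suppose $v\neq0$. For $t\le0$ we use
$$a|t|\,\sigma(at+s)\le1+|s|,\qquad\int_{-\infty}^0|t|^i\sigma(at+s)\,dt\le C\Big(\frac{1+|s|}a\Big)^{i+1}\quad(i=0,1).$$
By the first inequality, the region $|z_V|\le\tau$ contributes at most $C\tau\eta$ and $C\tau\eta\Delta$ to the two integrals in (F2). By the second inequality and the density bound, the region $|z_V|>\tau$ contributes at most $Ce^{-\tau/(2U)}\Delta$ and $Ce^{-\tau/(2U)}\Delta^2$. Since $e^{-\tau/(2U)}\Delta\le\bar\eta$, (F2) follows. If $v=0$, then $\Delta=1$, and the same estimates follow from the density bound alone.

*The empirical law.* We use the classical splitting construction [13]. By (2.3), $\mathsf M^2=c\pi+(1-c)\mathsf M'$ for a kernel $\mathsf M'$ that preserves $\pi$. Thus the odd-indexed states can be generated with independent coins, restarting from $\pi$ at each success. Given the coins, the blocks between restarts are independent, and every state has law $\pi$. Hence the $i$th states of the blocks form an i.i.d. sample from $\pi$, for each $i$. The same holds for the even-indexed states.

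We may assume $N\ge C\ln(1/\delta)$, since otherwise $\epsilon_N>c_0$ after decreasing $c_0$. With probability at least $1-\delta/3$, the $N$ states then fall into at most $C\ln(N/\delta)$ such i.i.d. groups, one of which has size $n\ge cN$.

Apply the relative Vapnik–Chervonenkis inequality [14, Theorem 5.1] to this group. The sets in (F1) have VC dimension $O(d)$. So, with probability at least $1-\delta/3$, each of them has frequency at least $\pi(E)/2-C(d\ln N+\ln(1/\delta))/n$ in the group. This proves (F1).

Next, let $g\ge0$ satisfy $\pi(g>h_gx)\le C'e^{-x}$ for all $x\ge0$, where $C'\ge2$. Put $\tau_g=h_g\ln(2eC'N)$. Use $e^y\le1+2y$ on $[0,1]$ where $g\le\tau_g$, and integrate the tail bound where $g>\tau_g$. This gives
$$\pi(e^{g/\tau_g})\le1+2\pi(g)/\tau_g+1/N .$$
By Markov's inequality, the sum of $g$ over a group of size $n'$ is at most $2n'\pi(g)+\tau_g(1+x)$, with probability at least $1-e^{-x}$. Take $x=C(d+\ln(N/\delta))$ and add over the groups. With probability at least $1-\delta/3$,
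$$Q(g)\le2\pi(g)+Ch_g\epsilon_N$$
holds simultaneously for the following functions.

- $(1+|\mathbf e\cdot z|)\mathbf 1_{t\le0}$, with $h_g=C$, for $\mathbf e$ in a $\frac12$-net of the sphere of size at most $5^d$. The maximum of a seminorm over the sphere is at most twice its maximum over the net.
- $|t|\mathbf 1_{t\le0}$, with $h_g=C\Delta$. The tail bound is clear for $v=0$. For $v\ne0$ we have $\pi(t<-x\Delta)\le C\int\sigma(-Kx+v^\perp\cdot z)\,dP\le Ce^{-cx}$.
- $\ell(bt)\mathbf 1_{t>0}$, with $h_g=1$ and $b=2^i$, for $0\le i\le\lceil\log_2N\rceil$.
- $\ell(bt+v^\perp\cdot z)\mathbf 1_{t>0}$, with $h_g=CK$ and $b=2^i\max\{1,2a\}$, for the same $i$.

The last two families decrease in $b$, and $1/N\le\xi$. So the bounds extend to all $b$ in (F3), the case $b<1$ of the first bound being trivial. □

The large group consists almost surely of distinct points. Hence Lemma 1 remains true for finite $N$ if repeated states are stored only once.

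**Lemma 2.** *There is $C_0=C_0(U)\ge2$ with the following property. Let $v$ be accurate, let $Q$ be $\xi$-faithful to $v$, and let $\eta\le\xi$ and $\lambda\le\xi^3$. Then the fit $w$ to $Q$ satisfies:*

*(i) $\Delta(w)\le C_0(\Delta+\xi)$.*

*(ii) If $\Delta\ge4K^3\xi$, then $\Delta(w)\le C_0\sqrt{K^3\xi\Delta}$. Moreover, $K(w)\le C_0K$ or $\Delta(w)\le C_0K^3\xi$.*

*Proof.* Write $F_Q=F^++F^-+\lambda|\cdot|^2$, where $F^+$ and $F^-$ are the losses on clean and noisy points.

(i) Take $\beta=1/(\Delta+\xi)$. By (F2), (F3) and $\ell(r)\le1+|r|$,
$$F_Q(\beta u)\le C(1/\beta+\xi+\beta\xi\Delta)+\lambda\beta^2\le C(\Delta+\xi).$$
By (F1) and (3.1),
$$F_Q(w)\ge\ell(1)\,Q(w\cdot z\le1)\ge c\big(P(w\cdot z\le1)-\mathcal R(v)\big)-C\xi\ge c\Delta(w)-C(\Delta+\xi).$$
Comparing the two bounds proves (i).

(ii) Write $w=bu+w^\perp$. Put $q=1+|w^\perp|/K$ and $\Theta=\min\{1,q/b\}$, with $\Theta=1$ if $b\le0$. Then
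$$K(w)\le Kq,\qquad\Delta(w)\le K\Theta .$$

We first bound $F^+(w)$ from below. Choose orthonormal vectors $\mathbf e_1,\mathbf e_2\perp u$ whose span contains $w^\perp$, with $v^\perp$ a multiple of $\mathbf e_1$ and $w\cdot\mathbf e_i\le0$. If $d=2$, omit $\mathbf e_2$. With $r=1/(2U)$, let
$$E=\Big\{0<t\le\frac{r\Theta}4,\quad\frac r{2K}\le\mathbf e_1\cdot z\le\frac rK,\quad\frac r2\le\mathbf e_2\cdot z\le r\Big\}.$$
On $E$ we have $v\cdot z\ge-1$, and
$$w\cdot z\le\frac{rq}4-\frac{r|w^\perp|}{2K}=\frac r2-\frac{rq}4,$$
so that $\ell(w\cdot z)\ge cq$. By (2.2) and (F1), $Q(E)\ge c\Theta/K-C\xi$. Hence either $\Theta\le CK\xi$, or
$$F^+(w)\ge cq\Theta/K. \tag{3.3}$$
In the first case $\Delta(w)\le CK^2\xi$, which implies both claims. So assume (3.3).

Put $\beta=(K\xi\Delta)^{-1/2}$. The hypothesis $\Delta\ge4K^3\xi$ gives
$$\max\{2a,2K\}\le2K/\Delta\le\beta\le1/(2K^2\xi).$$
By (F2) and (F3),
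$$F_Q(\beta u+v^\perp)\le C\Big(\frac1{\beta K}+K\xi+\beta\xi\Delta\Big)+2\xi^3\beta^2\le\frac C{\beta K}.$$
Together with (3.3), this gives $q\Theta\le C/\beta$. Therefore $\Delta(w)\le CK/\beta=C\sqrt{K^3\xi\Delta}$.

It remains to prove the last claim. If $b\le\beta$ or $\Theta=1$, then $\Theta\ge1/\beta$, so $q\le C$. Otherwise $b>\beta$ and $\Theta=q/b$, and we compare $w$ with $w'=bu+v^\perp$. Since $\ell$ is 1-Lipschitz, (F2) gives $|F^-(w)-F^-(w')|\le C\xi Kq$. Also $\lambda(|w'|^2-|w|^2)\le\xi^3K^2\le\xi Kq$. Thus (3.3) and (F3) yield
$$\frac{cq^2}{bK}\le F^+(w)\le\frac C{bK}+C\xi Kq .$$
So $q\le C$, which gives $K(w)\le CK$, or $\Theta\le CK^2\xi$, which gives $\Delta(w)\le CK^3\xi$. □

The inequality behind the next lemma is the one used in [3].

**Lemma 3.** *For the Metropolis rule with $N=\infty$ and $\lambda=0$, we have $\mathcal S(w)\le\mathcal S(w_{j-1})$ for every $w$ on the segment from $w_{j-1}$ to $w_j$.*

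*Proof.* Let $v=w_{j-1}$. By convexity, $\int\sigma(v\cdot z)(\ell(v\cdot z)-\ell(w\cdot z))\,dP\ge0$. Now integrate the inequality $\sigma(w\cdot z)\ge\sigma(v\cdot z)(1+\ell(v\cdot z)-\ell(w\cdot z))$, which is an instance of $e^x\ge1+x$. □

### 3.3. Main results

**Theorem 1.** *Let $\varphi$ be $(U,\eta)$-regular and $\bar\eta=\eta+\epsilon_N$. Put $\xi=\bar\eta$ if $\varphi$ is bounded, and $\xi=\bar\eta\ln(e+1/\bar\eta)$ otherwise. Let $0\le\lambda\le\xi^3$. Under either rule, with probability at least $1-(k+1)\delta$ (surely if $N=\infty$),*
$$\mathcal R(w_k)\le2\mathcal S(w_k)\le C^{k+1}\,\xi^{\,1-2^{-k-1}}. \tag{3.4}$$

For finite $N$, the choice $\lambda=N^{-3}$ is always allowed, so the algorithm needs neither $\eta$ nor $U$.

*Proof.* Put $D=C_0^3$, $\Delta_j=\Delta(w_j)$ and $K_j=K(w_j)$. We may assume $\xi\le C_1^{-(k+1)}$ for a large constant $C_1=C_1(U)$, since otherwise (3.4) is trivial. Then $4D^{j+1}\xi^{\vartheta_j}\le c_0$ for $0\le j\le k$.

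Call an index $j\ge-1$ *early* if $\Delta_i>4D^{i+1}\xi$ for all $-1\le i\le j$. We prove by induction that
$$\Delta_j\le4D^{j+1}\xi^{\vartheta_j}, \tag{3.5}$$
$$K_j\le C_0^{j+1}\ \text{ if $j$ is early},\qquad\Delta_j\le4D^{j+1}\xi\ \text{ otherwise}. \tag{3.6}$$
Both statements hold for the early index $j=-1$. Suppose they hold for $j-1$. Then the pilot $w_{j-1}$ is accurate, and by Lemma 1 the sample of round $j$ is $\xi$-faithful except with probability $\delta$.

If $j-1$ is early, then $\Delta_{j-1}>4K_{j-1}^3\xi$. Lemma 2(ii) gives
$$\Delta_j\le C_0\big(D^j\xi\cdot4D^j\xi^{\vartheta_{j-1}}\big)^{1/2}\le4D^{j+1}\xi^{\vartheta_j}.$$
It also gives $K_j\le C_0^{j+1}$ or $\Delta_j\le D^{j+1}\xi$. In the latter case $j$ is not early, so (3.6) holds.

If $j-1$ is not early, Lemma 2(i) gives $\Delta_j\le C_0(4D^j+1)\xi\le4D^{j+1}\xi$. This completes the induction, and (3.4) follows from (3.5) and (3.1). □

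**Corollary 1.** *In Theorem 1, let $\xi\le1/e$ and $k=\lceil\log_2\ln(1/\xi)\rceil$. Then $\mathcal R(w_k)\le C\xi\ln^C(1/\xi)$, with the same probability. For the Metropolis rule with $N=\infty$ and $\lambda=0$, this bound also holds for every larger $k$.*

*Proof.* For this $k$ we have $\xi^{-2^{-k-1}}\le e$ and $C^{k+1}\le C'\ln^{C'}(1/\xi)$. The second claim follows from Lemma 3. □

## 4. Limits of Markov sampling and a rescaled algorithm

In this section we show that the exponent in Theorem 1 is sharp and that the polylogarithmic factor in Corollary 1 cannot be dropped. We then remove that factor by changing the algorithm.

### 4.1. Lower bounds

Throughout this subsection $d=2$, $N=\infty$ and $\lambda=0$. Write $z=(t,s)$ and $u=(1,0)$. As in [7], we let the feature density jump across the optimal boundary. We add one layer of noise for each round and, for Theorem 3, a trap.

Fix $\gamma\ge2$, and put $A=10^6\gamma^3$ and $U=2A+4$. Let $C_2=C_2(\gamma)$ be a sufficiently large constant. For an integer $n\ge0$, define
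$$H=C_2^{n+1},\quad h=\frac\eta9,\quad m=\frac h{n+1},\quad\zeta=\frac m{H^2},\quad T_j=\zeta^{1-2^{-j}},\quad G=\zeta^{-2^{-n-1}}.$$
We assume that
$$\eta^{-2^{-n-1}}\ge H^5. \tag{4.1}$$
Then $G\ge H^5$ and $\eta\le H^3\zeta$. For $0\le j\le n$,
$$T_{j+1}=\sqrt{\zeta T_j}\le T_j/G,\qquad T_{j+1}\ge T_{n+1}=G\zeta\ge H^2\eta .$$

Let $\mu$ be the sum of three measures:

- a *clean part*, with density $A$ on $[0,1]\times[0,1]$ and density $1$ on $[0,1]\times[-1,0)$;
- the disjoint *layers* $[-T_j,-T_j/2]\times[0,2m/T_j]$ for $0\le j\le n$, each with density $1$ and mass $m$;
- any measure $\mu'$ on $[-1,0)\times[0,1]$ with density at most $16$ and mass at most $8h$.

Let $Z$ have the normalized law $\mu$, let $Y$ be an independent uniform sign, and put $X=YZ$. The density of $X$ is supported on $[-1,1]^2$, where it lies between $1/U$ and $1$. So this law is bounded and $(U,\eta)$-regular, with $\rho=1/2$. All fits exist and are unique, because the origin is interior to the convex hull of the support of $\mu$.

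A vector $w=(b,\kappa)$ with $b,\kappa>0$ misclassifies the clean triangle $-1\le s<0$, $0\le t\le\min\{1,\kappa/b\}|s|$. Hence
$$\mathcal R(w)\ge\min\{1,\kappa/b\}/U. \tag{4.2}$$

**Lemma 4.** *Under either rule, the fits $w_j=(b_j,\kappa_j)$ for $0\le j\le n$ satisfy*
$$H^{-4}\le b_jT_{j+1}\le1,\qquad\gamma^{j+1}\le\kappa_j\le H,\qquad\kappa_j/b_j\ge T_{j+1}.$$

*Proof.* By (4.1), $\eta\le C_1^{-(n+1)}$. So (3.5) and (3.6) hold with $\xi=\eta$. In particular, $\Delta_j\le c_0$ and $\Delta_j\le H^4T_{j+1}$.

We use induction on $j$, and also show that $j$ is early. The pilot $v=w_{j-1}=(a,\kappa_v)$ satisfies $0\le a\le1/T_j$, $\kappa_v\ge0$ and $K=\max\{1,\kappa_v\}\ge\gamma^j$. This is true for $j=0$ as well. The fit $w=w_j=(b,\kappa)$ solves
$$\int\omega(z)\,\sigma(-w\cdot z)\,z\,d\mu=0,\qquad\tfrac18\sigma(v\cdot z)\le\omega\le32\,\sigma(v\cdot z). \tag{4.3}$$

*The first coordinate of (4.3).* The clean part contributes at most $CK_j^2/b^2=C\Delta_j^2$, and every noisy point contributes a negative amount. On layer $j$ we have $v\cdot z\ge-1$. If $\Delta_j\le T_j^2/(4m)$, then also $w\cdot z\le0$ on this layer, so it contributes at most $-cmT_j$. Otherwise $\Delta_j\ge\sqrt{mT_j}/4$, since $T_j\ge m$. In both cases
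$$\Delta_j\ge c\sqrt{mT_j}=cHT_{j+1}\ge C_0^{n+1}T_{j+1}>4D^{j+1}\eta .$$
Thus $j$ is early, and $K_j\le C_0^{j+1}\le H$. It follows that
$$\frac1{T_{j+1}}\ge\frac{K_j}{\Delta_j}=b\ge\frac{H^{-4}}{T_{j+1}}\ge\frac H{T_j}\ge4\gamma\max\{1,a\}.$$

*The second coordinate of (4.3).* Suppose $\kappa\le\gamma K$. Noisy points have $s\ge0$, so they contribute a nonnegative amount. On the clean rectangle $0\le t\le1/b$, $0\le s\le1/(\gamma K)$, we have $\omega\ge1/16$ and $w\cdot z\le2$. So points with $s\ge0$ contribute at least
$$\frac{A\,\sigma(-2)}{32\,b\gamma^2K^2}.$$
For clean points with $s<0$, we have $\kappa_v|s|\ge K|s|-1$. Using $a\le b/(4\gamma)$, we get
$$\sigma(v\cdot z)\,\sigma(-w\cdot z)\le e^{1+at-K|s|}\,e^{(-bt+\gamma K|s|)/(2\gamma)}\le e^{1-bt/(4\gamma)-K|s|/2}.$$
Their contribution therefore has absolute value at most $512e\gamma/(bK^2)$. Since $A=10^6\gamma^3$, the two contributions cannot cancel.

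Hence $\kappa>\gamma K\ge\gamma^{j+1}$. So $\kappa=K_j$ and $\kappa/b=\Delta_j$, and all the claims follow. □

**Theorem 2.** *There are absolute constants $U$ and $c$ with the following property. For every $k\ge0$ and all sufficiently small $\eta$, there is a bounded $(U,\eta)$-regular law on $\mathbb R^2\times\{-1,1\}$ for which $u$ is a Bayes classifier and, under either rule with $N=\infty$ and $\lambda=0$,*
$$\mathcal R(w_k)\ge c^{k+1}\,\eta^{\,1-2^{-k-1}}.$$

*Proof.* Take $\gamma=2$, $n=k$ and $\mu'=0$. The noisy density never exceeds the clean density at the opposite point, so $u$ is a Bayes classifier. By Lemma 4 and (4.2), $U\mathcal R(w_k)\ge T_{k+1}\ge H^{-3}\eta^{\vartheta_k}$. □

**Theorem 3.** *For every $p>0$ there is $U$ with the following property. For all sufficiently small $\eta$, there is a bounded $(U,\eta)$-regular law on $\mathbb R^2\times\{-1,1\}$ for which the Metropolis rule with $N=\infty$ and $\lambda=0$ gives*
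$$\inf_{k\ge0}\mathcal R(w_k)\ge\eta\ln^p(1/\eta).$$

*Proof.* Put $L=\ln(1/\eta)$, $\gamma=16^{p+1}$ and $n=\lfloor\frac12\log_2L\rfloor$. Then $H\le L^C$ and $G\ge\eta^{-2^{-n-1}}\ge e^{\sqrt L/2}$, so (4.1) holds for small $\eta$. Define
$$\theta_0=h\gamma^{(n+1)/2}\ge hL^{p+1},\qquad\theta_1=\theta_0-2h .$$
Let $\mu'$ have density $16$ on the *trap*
$$\{1/2\le s\le1,\ 0\le t+\theta_0s\le h\}.$$
Its mass is $8h$. By (4.2), it suffices to show that every $w_k$ lies in the sector
$$\Omega=\{(b,\kappa):b>0,\ \kappa>\theta_1b\}.$$
For $k\le n$ this follows from Lemma 4, since $T_{k+1}\ge H^2\eta\ge H\theta_0$.

*Step 1: the fit $w_{n+1}$ has small loss on the trap.* Write $w_n=v=(a,K)$ and $w_{n+1}=w=(b,\kappa)$. Lemma 4 gives $\gamma^{n+1}\le K\le H$. So $K\to\infty$ as $\eta\to0$, and $\theta_0\le h\sqrt K$. Also $a\theta_0\le1/H$, so $v\cdot z\ge0$ on the trap. On all the layers,
$$v\cdot z\le-aT_n/2+K\le-GH^{-4}/2+H\le-L^2 .$$

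The vector $w$ minimizes $F(w)=\int\sigma(v\cdot z)\ell(w\cdot z)\,d\mu$. Compare it with $\bar w=(\bar b,K)$, where $\bar b=K/(\theta_0+h)\ge2a$. By (3.2), the clean part contributes at most $C/(\bar bK)$ to $F(\bar w)$. On the trap, $\bar w\cdot z\ge\bar bh/2\ge\sqrt K/4$. Therefore
$$F(w)\le F(\bar w)\le\frac C{\bar bK}+8he^{-\sqrt K/4}+he^{-L^2}(1+\bar b+K)\le\frac{C\theta_0}{K^2}=o(h). \tag{4.4}$$
In particular, $\int\sigma(-w\cdot z)\,d\mu'\le2F(w)=o(h)$.

*Step 2: the direction of $w$.* Let $b'=\max\{1,b\}$. On the clean set $0<t\le1/b'$, $|s|\le1/K$, $\kappa s\le0$, we have $v\cdot z\ge-1$ and $w\cdot z\le1$. So $F(w)\ge c/(b'K)$, and (4.4) gives
$$b\ge cK/\theta_0,\qquad bh\ge c\sqrt K .$$
Put $\theta=\kappa/b$. By Step 1, some point of the trap has $t+\theta s>0$. Hence $\theta>\theta_1$, that is, $w\in\Omega$.

Suppose $\theta>\theta_0+h$, and consider $\int\sigma(v\cdot z)\sigma(-w\cdot z)\,t\,d\mu=0$. The clean triangle $-1/K\le s\le0$, $0\le t\le\theta_0|s|$ contributes at least $c\theta_0^2/K^3$. On the trap $w\cdot z\ge bh/2$. So the noisy points contribute at most
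$$8h\theta_0e^{-c\sqrt K}+he^{-L^2}=o(\theta_0^2/K^3)$$
in absolute value. This is a contradiction, so $\theta\le\theta_0+h$.

*Step 3: no escape.* Let $S(w)=\int\sigma(-w\cdot z)\,d\mu$, a constant multiple of $\mathcal S(w)$. Integrate over $t>0$, and use $\ell(-r)=r+\ell(r)$ and $\ell(r)\le e^{-r}$. The clean part of $S(w)$ is at most
$$\frac1b\int_0^1\big(A\ell(\kappa s)+\ell(-\kappa s)\big)\,ds\le\frac\theta2+\frac{A+1}{b^2\theta}=\frac\theta2+o(h).$$
The layers add at most $h$, and the trap adds $o(h)$. Thus $S(w_{n+1})\le\theta_0/2+2h$.

Now take a boundary point $(\beta,\theta_1\beta)$ of $\Omega$, with $\beta\ge0$. For $-1\le s<0$, symmetry gives
$$\int_0^{2\theta_1|s|}\sigma\big(-\beta(t-\theta_1|s|)\big)\,dt=\theta_1|s| .$$
So the clean part of $S$ is at least $\theta_1/2$. On the trap $t+\theta_1s\le0$, so the trap adds at least $4h$. Hence $S\ge\theta_0/2+3h$ on this ray. On the other boundary ray, where $b=0$ and $\kappa\ge0$, we have $S\ge1/2$.

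By Lemma 3, the polygonal path through $w_{n+1},w_{n+2},\dots$ satisfies $S\le\theta_0/2+2h$. It therefore never meets the boundary of $\Omega$. □

### 4.2. Markov sampling with a rescaled pilot

Theorem 3 exploits the geometric growth of $K(w_j)$. Prescribing the length of the pilot stops this growth. The idea of a shrinking scale schedule comes from localization [8].

> **The rescaled algorithm**
>
> **Input:** $k$, $N$, $\lambda$, a bound $\bar\eta\in(0,1/e)$ and a constant $\Gamma$.
>
> **Step 1:** Put $\tau_j=\max\{\Gamma\bar\eta,\ \bar\eta^{\,1-(2/3)^{j+1}}\}$. Let $w_0$ be the fit to $N$ independent examples.
>
> **Step 2:** For $j=1,\dots,k$, run either chain with pilot $w_{j-1}/(\tau_{j-1}|w_{j-1}|)$, and let $w_j$ be the fit to its $N$ states.
>
> **Output:** $w_k$.

**Theorem 4.** *Let $\varphi$ be $(U,\eta)$-regular, not necessarily bounded. Suppose $\bar\eta\ge\eta+\epsilon_N$ and $\lambda\le\bar\eta^3$, and let $\Gamma$ exceed a constant $\Gamma_0(U)$. With probability at least $1-(k+1)\delta$, the rescaled algorithm satisfies $\mathcal R(w_k)\le C\tau_k$. In particular, $\mathcal R(w_k)\le C\Gamma\bar\eta$ for $k\ge3\ln\ln(1/\bar\eta)$.*

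*Proof.* We may assume $\tau_0\le c_0/2$, since otherwise $\tau_k\ge c$. Put $\tau_{-1}=1$. We show by induction that $\Delta(w_j)\le\tau_j$.

For $j\ge1$, the tangent of the angle between $w_{j-1}$ and $u$ is at most $\tau_{j-1}$. So the pilot $v$ of round $j$ has
$$K(v)=1,\qquad\tau_{j-1}\le\Delta(v)\le2\tau_{j-1},$$
and it is accurate. The pilot $v=0$ of round $0$ has the same properties.

Put $x=\tau_{j-1}/\bar\eta\ge\Gamma$ and $\xi=\bar\eta\ln(e+2x)$. By Lemma 1, the sample is $\xi$-faithful except with probability $\delta$. If $\Gamma_0$ is large, then $\Delta(v)\ge4\xi$, and Lemma 2(ii) gives
$$\Delta(w_j)\le C_0\bar\eta\sqrt{2x\ln(e+2x)}\le\bar\eta\,x^{2/3}\le\tau_j .$$
Now apply (3.1). For the last claim, note that $(2/3)^{k+1}\ln(1/\bar\eta)\le1$. □

Thus $O(\ln\ln(1/\eta))$ logistic regressions and $\tilde O(d/\eta)$ examples give error $O(\eta)$ when $\eta$ is known. By comparison, [8] solves $O(\ln(1/\eta))$ convex programs, and [9] uses $\tilde O(d/\eta^4)$ examples. The two-phase method of [7] uses $\tilde O(d/\eta^2)$ examples and loses a logarithm under exponential tails. The density conditions of [7, 9] involve only two-dimensional projections, whereas ours involve three dimensions.

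### 4.3. Explanation of learning performance

A fit of length $b$ pays about $1/b$ on the clean points near its boundary. It pays about $b$ times the distance to the boundary on each mislabeled point. Under independent sampling these distances can be of order one, and balancing $1/b$ against $b\eta$ gives the error $\sqrt\eta$.

A pilot with error scale $\Delta$ rejects nearly all mislabeled points that lie farther than $\Delta$ from the boundary. The second cost drops to $b\eta\Delta$, and the new error scale is $\sqrt{\eta\Delta}$. Each round therefore replaces the error by its geometric mean with $\eta$.

The pilot also rejects correctly labeled points that it misclassifies with confidence. When the density is unbalanced across the boundary, this overconfidence grows by a constant factor in each round. Over $\ln\ln(1/\eta)$ rounds it accumulates to a power of $\ln(1/\eta)$, and a thin strip of noise can then hold the classifier in place.

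## 5. Conclusions

For homogeneous halfspaces and bounded regular distributions, each round of idealized Markov sampling halves the gap between the worst-case error exponent and one. The two rounds used in [2] thus raise the exponent from $1/2$ to $7/8$. The gain comes from the change of stationary law. Further rounds bring the error to within a polylogarithmic factor of $\eta$. For the unregularized Metropolis rule this factor can be unavoidable, and a rescaled pilot removes it when $\eta$ is known. We have not treated intercepts, kernels or class quotas, and we have not proved Theorem 3 for the ueMC rule.

## Use of AI tools declaration

This article was written by an AI system.
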